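# The Cost of Removing Small Weights in ℓ₁ Regularized Learning Using Gradient Descent Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Writing each weight as a difference of squares turns an ℓ₁ regularized learning problem into one that gradient descent can solve. To save time, the Direct Gradient Method of Cai et al. permanently removes every squared variable that falls below a fraction $\tau$ of the largest one. In this paper, we determine how much accuracy this costs when the step lengths are bounded. With $J$ features and a smooth convex loss, the worst-case error is of order $(\log J/\log(1/\tau))^2$, and a LASSO problem attains it. Good conditioning makes the error polynomial in $\tau$ for LASSO, but not for strongly convex losses in general. If the curvature of the loss may vary by a factor $\kappa>1$, the worst-case error on well-conditioned problems is
$$(\log(1/\tau))^{-2\left(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\right)^2+o(1)}.$$
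The lower bound comes from a chain of relevant features that vanish and recover in turn, each sinking deeper than the last. We also give a shrinking threshold that never removes a relevant feature.

**Keyword:** ℓ₁ regularized learning, feature elimination, gradient descent, worst-case analysis

## 1 Introduction

Sparse linear models are usually fitted with an ℓ₁ penalty, which is not differentiable. Cai et al. [3] avoided this difficulty by splitting each weight into two non-negative parts, writing each part as a square, and applying gradient descent. Their algorithm is called the Direct Gradient Method (DGM), and the substitution is now widely studied as the Hadamard parametrization [9, 11, 17].

The implementation of DGM contains a step that its analysis does not cover. A squared variable below $\tau=10^{-10}$ times the largest one is set to zero, and a zero never moves again. The effect on the solution is described in [3] as negligible. However, a variable can become extremely small and still be needed at the optimum. We therefore ask how small $\tau$ must be to guarantee a given accuracy.

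Related work is of three kinds. The first analyzes the iteration without removal. This includes its relation to mirror descent [1, 17], local rates [15], and global convergence results [8, 19]. A variable needs time of order $D=\log(1/\tau)$ to reach the threshold, so an $O(1/k)$ rate such as that of [8] leads to an error of order $1/D$. The second kind is safe screening [6, 12], which discards features without error but uses a dual test instead of the size of a weight. The third concerns other algorithms with permanent removal, such as the local quadratic approximation of [7]. There the risk was recognized, and avoided by changing the algorithm [10]. We know of no earlier quantitative analysis of the removal rule of DGM.

Our main contribution is a set of matching upper and lower bounds, listed in Table 1. In general the error is of order $1/D^2$, so squaring the threshold gains only a factor of four. One might expect strong convexity and good conditioning to restore a polynomial dependence on $\tau$. This holds for least squares, but it fails as soon as the second derivative of the loss is allowed to jump, however slightly. We find the exact exponent in that case.

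**Table 1:** Worst-case error caused by removal. Here $D=\log(1/\tau)$, $\chi$ is a condition number, and $\gamma=\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^2$.

| Problems | Error | Theorems |
|---|---|---|
| Smooth convex loss, $J\ge3$, $\tau\le 1/J$ | $\Theta((\log J/D)^2)$ | 2.1, 4.1 |
| Curvature ratio $\kappa>1$, with $J,\chi\le(\log D)^2$ | $D^{-2/\gamma+o(1)}$ | 2.2, 4.2 |
| LASSO | at most $4J\tau^{1/(C\chi)}$ | 2.2 |

The results concern the discrete iteration with the initial point and removal rule of [3]. The steps may be chosen in any way below a cap, provided that their sum diverges. We do not treat an intercept, uncapped line searches or conjugate gradient steps.

Section 2 proves the upper bounds. Section 3 derives a safe removal rule. Section 4 constructs the worst-case problems. Section 5 treats losses with a Lipschitz Hessian, such as the logistic loss, and Section 6 concludes.

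## 2 Error Bounds for Gradient Descent with Removal

Let $X\in\mathbb R^{N\times J}$ be the data matrix and $\ell$ a convex loss on $\mathbb R^N$. We wish to minimize $\ell(Xw)+\lambda\|w\|_1$. With $A=[X,-X]$ and $w_j=p_j-p_{J+j}$, this is equivalent to
$$\min_{p\ge0}\ f(p)=\ell(Ap)+\lambda\sum_{i=1}^{2J}p_i. \tag{2.1}$$
Write $|\cdot|$ for the Euclidean norm and $A_i$ for the columns of $A$. We choose units in which $|A_i|\le1$, $\nabla\ell$ is 1-Lipschitz, $0<\lambda\le1$, and (2.1) has a minimizer $p^*$ with $\|p^*\|_1\le1$. Let $S$ be the support of $p^*$, and put
$$\Lambda=1+\log(2J),\qquad D=\log(1/\tau),\qquad 0<\tau<1.$$

DGM sets $p_i=v_i^2$ and starts from $p_i^{(0)}=1/(2J)$. A gradient step of length $\eta_k/4$ in $v$, followed by removal, reads
$$\tilde p_i^{(k+1)}=p_i^{(k)}\Big(1-\frac{\eta_k}{2}\partial_if(p^{(k)})\Big)^2,\qquad 
p_i^{(k+1)}=\begin{cases}0&\text{if }\tilde p_i^{(k+1)}<\tau\|\tilde p^{(k+1)}\|_\infty,\\ \tilde p_i^{(k+1)}&\text{otherwise.}\end{cases} \tag{2.2}$$
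We always assume that $0<\eta_k\le1/(10\Lambda)$ and $t_k=\sum_{l<k}\eta_l\to\infty$. Without some cap, a single step could annihilate a variable whatever the value of $\tau$. The *removal error* is
$$E=\inf_k f(p^{(k)})-f(p^*).$$

Let $c=\nabla f(p^*)$. Optimality gives $c\ge0$ and $c_i=0$ on $S$. Since $c_j+c_{J+j}=2\lambda$, we also have $c_i\le2$. For $p\ge0$ define
$$z=A(p-p^*),\qquad r=\nabla\ell(Ap)-\nabla\ell(Ap^*),\qquad g=\nabla f(p)=c+A^Tr,$$
$$\Delta=f(p)-f(p^*),\qquad Q=g\cdot(p-p^*)=r\cdot z+c\cdot p,\qquad G=\sum_ip_ig_i^2.$$
A subscript $k$ on $z,r,\Delta,Q,G$ denotes evaluation at $p^{(k)}$. The standard inequalities for smooth convex functions [13, Theorem 2.1.5] give
$$\tfrac12|r|^2+c\cdot p\le\Delta\le\tfrac12|z|^2+c\cdot p,\qquad |r|^2\le r\cdot z\le Q,\qquad \Delta\le Q. \tag{2.3}$$
In particular $E\le\Delta_0\le3/2$.

We use the divergence $K(q,p)=\sum_i\mathrm{kl}(q_i,p_i)$, where $\mathrm{kl}(x,y)=x\log(x/y)-x+y$ and $\mathrm{kl}(0,y)=y$. It satisfies
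$$x\le2y+\mathrm{kl}(x,y),\qquad y\le2x+2\,\mathrm{kl}(x,y),\qquad \mathrm{kl}(x,y)\le(x-y)^2/y. \tag{2.4}$$
The first two follow from $\mathrm{kl}(x,y)\ge tx-(e^t-1)y$ at $t=1$ and $t=-\log2$. The third follows from $\log t\le t-1$.

The next lemma is the usual second-order estimate for multiplicative updates (compare [4]).

**LEMMA 2.1.** *Let $\|p\|_1\le2\Lambda$, and let $\tilde p$ be obtained from $p$ by one gradient step with parameter $\eta$. Then:*

1. *If $p_i>0$, then $\log(p_i/\tilde p_i)=\eta g_i+\phi_i$ with $0\le\phi_i\le\eta^2g_i^2/2$.*
2. *If the support of $q\ge0$ lies in that of $p$, then*
$$K(q,\tilde p)\le K(q,p)-\eta\, g\cdot(p-q)+\frac{\eta^2}{2}\sum_i(p_i+q_i)g_i^2 .$$
*When $q\le p^*$, the last term is at most $\eta\Delta/2$.*
3. *$f(\tilde p)\le f(p)-\eta G/2$.*

*Proof.* We have $|g_i|\le2+|z|\le 2\Lambda+3\le4\Lambda$, so $|\eta g_i|\le2/5$. Part 1 follows from $x\le-\log(1-x)\le x+x^2$ for $|x|\le1/2$. Together with $\tilde p_i-p_i=-\eta p_ig_i(1-\eta g_i/4)$, it gives the inequality in part 2. For $q\le p^*$, (2.3) yields
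$$\sum_i(p_i+q_i)g_i^2\le4\,c\cdot p+(4\Lambda+1)|r|^2\le10\Lambda\Delta .$$
Finally, by Cauchy–Schwarz,
$$f(\tilde p)-f(p)\le g\cdot(\tilde p-p)+\tfrac12\|\tilde p-p\|_1^2\le-0.9\,\eta G+1.21\,\eta^2\Lambda G\le-\eta G/2. \qquad\square$$

We now state the two upper bounds.

**THEOREM 2.1.** *The removal error satisfies $E\le(2\Lambda/D)^2$.*

**THEOREM 2.2.** *Suppose that the loss has curvature ratio $\kappa$ and the problem has condition number $\chi<\infty$, both defined below. Let $\gamma=\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^2$. There is an absolute constant $C$ such that, if $E>0$, then*
$$D\le C\,\chi\,\log(4J/E)\,\max\{1,(\chi^2E)^{-\gamma/2}\}. \tag{2.5}$$
*Hence $E\le4J\tau^{1/(C\chi)}$ if $\kappa=1$. If $\kappa>1$ is fixed and $\chi\Lambda\le D^{o(1)}$ as $\tau\to0$, then $E\le D^{-2/\gamma+o(1)}$.*

**DEFINITION 2.1. (CURVATURE RATIO)** *The loss has curvature ratio $\kappa\ge1$ if it is $(1/\kappa)$-strongly convex. LASSO has $\kappa=1$.*

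**DEFINITION 2.2. (CONDITION NUMBER)** *The condition number $\chi$ is given by*
$$\chi^{-2}=\min\{|Ad|^2+c\cdot d:\ \|d\|_1=1,\ d_i\ge0\text{ for }i\notin S\}.$$

This is a relative of the compatibility constant [18]. It is finite whenever $p^*$ is the unique minimizer, even if $J>N$. If $S\neq\emptyset$, then $\chi\ge1$.

We begin with Theorem 2.1. The divergence from $p^*$ becomes infinite when a relevant variable is removed, so we freeze the contribution of that variable at the moment of removal.

*Proof of Theorem 2.1.* For $i\in S$, let $\hat p_i^{(k)}$ equal $p_i^{(k)}$ if variable $i$ is still present, and otherwise the value $\tilde p_i$ at which it was removed. Let $q^{(k)}$ be $p^*$ with the removed entries set to zero, and let $M_k=\|p^*-q^{(k)}\|_1$. With $\tilde p^{(0)}=p^{(0)}$, define
$$\Psi_k=\|\tilde p^{(k)}\|_1-\sum_{i\in S}p_i^*\log\hat p_i^{(k)}.$$
Suppose that $E>(2\Lambda/D)^2$. We show by induction that
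$$\Psi_k\le\Lambda,\qquad\|\tilde p^{(k)}\|_1\le2\Lambda,\qquad M_k\le2\Lambda/D .$$
These hold at $k=0$. By convexity and (2.3),
$$\nabla f(p^{(k)})\cdot(p^{(k)}-q^{(k)})\ge f(p^{(k)})-f(q^{(k)})\ge\Delta_k-M_k^2/2 .$$
Lemma 2.1 therefore gives
$$\Psi_{k+1}-\Psi_k\le K(q^{(k)},\tilde p^{(k+1)})-K(q^{(k)},p^{(k)})\le-\tfrac12\eta_k(\Delta_k-M_k^2)\le0. \tag{2.6}$$
If $x=\|\tilde p^{(k+1)}\|_1$ exceeded $2\Lambda$, every $\hat p_i^{(k+1)}$ would be at most $x$. Then $\Psi_{k+1}\ge x-\log x\ge x/2>\Lambda$, which is impossible. So every $\hat p_i^{(k+1)}$ is at most $2\Lambda$, and the removed ones are below $2\Lambda\tau$. It follows that
$$\Lambda\ge\Psi_{k+1}\ge M_{k+1}D-\log(2\Lambda)\ge M_{k+1}D-\Lambda,$$
which completes the induction. The last display also gives $\Psi_k\ge-\Lambda$, whereas (2.6) and $t_k\to\infty$ force $\Psi_k\to-\infty$. This is a contradiction. $\square$

Theorem 2.2 needs two more lemmas. The first shows that a relevant variable can sink only as far as the accumulated residual $u_k=\sum_{l<k}\eta_lr_l$ allows.

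**LEMMA 2.2.** *Under any removal rule, let $m\le\infty$ be the first iteration at which a variable in $S$ is removed. If $m<\infty$, read $p^{(m)}$ as $\tilde p^{(m)}$. Put $K_k=K(p^*,p^{(k)})$. Then $K_0\le\Lambda$ and $K_{k+1}\le K_k-\eta_kQ_k/2$ for $k<m$. Moreover, for finite $k\le m$ and $i\in S$,*
$$\|\tilde p^{(k)}\|_1\le2\Lambda,\qquad\sum_{l<k}\eta_lQ_l\le2\Lambda,\qquad|u_k|\le\sqrt{2\Lambda t_k},\qquad\log\tilde p_i^{(k)}\ge-\Lambda-|u_k| .$$

*Proof.* For $k<m$ we have $M_k=0$, so (2.6) holds with no assumption on $E$. The bound on $\|\tilde p^{(k)}\|_1$ follows as before. The bound on $K_0$ is immediate. Lemma 2.1 with $q=p^*$ gives the decrease of $K_k$, because removing a variable outside $S$ only lowers $K_k$. Summing gives the second bound, and Cauchy–Schwarz gives the third. For $i\in S$, the terms $\phi_i$ of Lemma 2.1 add up to at most $\frac12\sum_l\eta_l^2|r_l|^2\le1/10$, which gives the fourth. $\square$

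**LEMMA 2.3.** *(i) If $\|\zeta\|_\infty\le R$, there is a vector $y$ with $|y|\le2\chi R$ such that*
$$A_i\cdot y=\zeta_i\quad(i\in S),\qquad A_i\cdot y+2\chi^2Rc_i\ge\zeta_i\quad(i\notin S).$$
*(ii) If $\|w\|_1\le\chi_1|Xw|$ for all $w$, then $\chi\le2\max\{\chi_1,\lambda^{-1/2}\}$.*

*Proof.* (i) By scaling, take $R=1$. Consider the closed convex set of vectors $A^Ty+2\chi^2c-x$ with $|y|\le2\chi$, $x\ge0$ and $x_S=0$. Its support function at $d$ is $2\chi|Ad|+2\chi^2c\cdot d$ if $d\ge0$ outside $S$, and is $+\infty$ otherwise. In the first case, if $\|d\|_1=1$, one of $|Ad|^2$ and $c\cdot d$ is at least $1/(2\chi^2)$. So the support function dominates $\|d\|_1$, and the set contains the unit cube.

(ii) Let $d$ be as in Definition 2.2. From each pair $\{j,J+j\}$ select an index with $c_i\ge\lambda$. If the selected entries of $d$ sum to at least $1/4$, then $c\cdot d\ge\lambda/4$. Otherwise $Ad=Xw$ with $\|w\|_1\ge1/2$, so $|Ad|\ge1/(2\chi_1)$. $\square$

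The proof below combines $K_k$ with the distance from $u_k$ to a dual certificate. For least squares, this idea comes from the error estimates for inverse scale space flows in [2]. For other losses the combination can grow, and the main point is to find its exact growth rate.

*Proof of Theorem 2.2.* Here $C$ denotes absolute constants. Put
$$\epsilon=E/2,\qquad\Gamma=2\Lambda+\log(1/\epsilon),\qquad\xi=e^{-\Gamma},\qquad T_0=3\chi^2\Gamma .$$
Then $\Gamma\le C\log(4J/E)$. Since $Q_k\ge\epsilon$, Lemma 2.2 shows that $m$ is finite and that $T=t_m\le2\Lambda/\epsilon$. In particular $\chi\ge1$ and $2J\xi T\le1$. The relevant variable removed at iteration $m$ is below $2\Lambda\tau$, so
$$D\le|u_m|+2\Lambda. \tag{2.7}$$
If $D\le2\Gamma$ there is nothing to prove. If $T\le4T_0$, then $|u_m|\le\sqrt{2\Lambda T}\le C\chi\Gamma$, and (2.7) finishes the proof. We assume that neither case occurs.

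*Step 1: recentering.* Let $\omega_k=\eta_k^2|r_k|^2/2$, so that $\sum_{k<m}\omega_k\le1/10$. We apply Lemma 2.3(i) in two ways. Let $y$ be the vector for $R=\Gamma$ and $\zeta_i=\log\big(p_i^{(0)}/(p_i^*+\xi)\big)$. For each step $k<m$, let $y_k$ be the vector for $R=\omega_k$, with $\zeta_i=-\phi_i$ on $S$ and $\zeta_i=0$ elsewhere. Define
$$U_k=u_k-y-\sum_{l<k}y_l,\qquad\text{so that}\quad|U_k-u_k|\le3\chi\Gamma .$$
Suppose $t_k\ge T_0$, and write $p=p^{(k)}$. Summing part 1 of Lemma 2.1 gives, for every $i$ with $p_i>0$,
$$A_i\cdot U_k\le\log\frac{p_i^*+\xi}{p_i}-c_i\Big(t_k-2\chi^2\big(\Gamma+\tfrac1{10}\big)\Big)\le\log\frac{p_i^*+\xi}{p_i},$$
with equality on $S$. Also $(p_i-p_i^*)\log\frac{p_i^*+\xi}{p_i}\le\xi-\mathrm{kl}(p_i^*,p_i)$, by $\log t\le t-1$. Multiplying by $p_i-p_i^*$, which is non-negative outside $S$, and summing, we obtain
$$K_k\le-z_k\cdot U_k+2J\xi\qquad(t_k\ge T_0). \tag{2.8}$$

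*Step 2: discretization errors.* Part 2 of Lemma 2.1 and the first inequality in (2.4) give
$$K_{k+1}\le(1+\omega_k)K_k-\eta_k\,r_k\cdot z_k+\tfrac32\eta_k^2G_k. \tag{2.9}$$
Each variable is removed at most once, at a value below $2\Lambda\tau$, and $|\partial_if|\le4\Lambda$ on $\{\|p\|_1\le2\Lambda\}$. Since $D>2\Gamma$, all removals before iteration $m$ together raise $f$ by at most $16J\Lambda^2\tau\le\epsilon$. Part 3 of Lemma 2.1 now gives $\sum_{k=l}^{m-1}\eta_kG_k\le4\Delta_l$. Exchanging the order of summation,
$$\sum_{k<m}t_k\eta_k^2G_k\le\frac1{10\Lambda}\sum_{l<m}4\eta_l\Delta_l\le1. \tag{2.10}$$

*Step 3: the growth rate.* Set
$$s=\kappa^{-1/2},\qquad a=\frac{(1-s)^2}{2(1+s^2)},\qquad b=\frac{1+s^2}2,\qquad V_k=\tfrac12|U_k|^2+b\,t_kK_k .$$
Then $4ab=(1-s)^2$, $b=s+2ab$ and $a/(1-a)=\gamma$. Strong convexity and smoothness imply $|r|^2+s^2|z|^2\le(1+s^2)\,r\cdot z$ [13, Theorem 2.1.12]. Equivalently,
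$$|r-sz|^2\le4ab\;r\cdot z .$$
Dropping the subscript $k$ and using (2.8), we find for $t\ge T_0$ that
$$\begin{aligned}r\cdot U+bK-bt\,r\cdot z&\le(r-sz)\cdot U-bt\,r\cdot z+2abK+2J\xi\\&\le\frac at|U|^2+2abK+2J\xi=\frac{2a}tV+2J\xi .\end{aligned} \tag{2.11}$$
Let $V'=\frac12|U_k+\eta_kr_k|^2+bt_{k+1}K_{k+1}$. We have $t_{k+1}K_{k+1}\le t_kK_{k+1}+\eta_kK_k$, so (2.9) and (2.11) give
$$V'\le\Big(1+\frac{2a\eta_k}{t_k}+\omega_k\Big)V_k+\omega_k+2J\xi\eta_k+\tfrac32t_k\eta_k^2G_k .$$
Since $|y_k|\le2\chi\omega_k$, we also have $V_{k+1}\le(1+\omega_k)V'+4\chi^2\omega_k$. By (2.10), the additive terms in these two inequalities sum to at most $C\chi^2$.

At the first index $k_0$ with $t_{k_0}\ge T_0$, Lemma 2.2 gives $V_{k_0}\le C\chi^2\Gamma^2$. Furthermore $\sum_{l=k_0}^{k-1}\eta_l/t_l\le1+\log(t_k/T_0)$. Iterating,
$$V_k\le C\chi^2\Gamma^2(t_k/T_0)^{2a}\qquad(k_0\le k\le m). \tag{2.12}$$

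*Step 4: conclusion.* Choose $k$ with $T/4\le t_k\le T/2$. Lemma 2.2 gives $K_k\ge\epsilon T/4$, so $V_k\ge\epsilon T^2/32$. Comparing with (2.12),
$$(T/T_0)^{2(1-a)}\le\frac C{\chi^2\epsilon}.$$
Applying (2.12) at $k=m$, we get
$$|u_m|\le C\chi\Gamma(T/T_0)^a\le C\chi\Gamma(\chi^2\epsilon)^{-\gamma/2}.$$
With (2.7), this proves (2.5). The last two assertions of the theorem follow by solving (2.5) for $E$. $\square$

## 3 Implementation Details

By Theorem 2.1, a fixed threshold $\tau=\exp(-2\Lambda/\sqrt\epsilon)$ guarantees $E\le\epsilon$. A threshold that shrinks with time eliminates the error altogether. Algorithm 1 gives such a rule, in the units of Section 2. The variables should be stored as logarithms, since underflow acts as a fixed threshold.

> **Algorithm 1: DGM with safe removal**
>
> 1. Set $p_i=1/(2J)$ for all $i$, and $t=0$.
> 2. Choose $0<\eta\le1/(10\Lambda)$ and compute $g_i=\partial_if(p)$ for the remaining variables.
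> 3. Set $p_i\leftarrow p_i(1-\eta g_i/2)^2$ and $t\leftarrow t+\eta$.
> 4. Remove each $i$ with $\log p_i<-\Lambda-\sqrt{2\Lambda t}$, and return to line 2.

Lemma 2.2 shows that line 4 never removes a variable in $S$. It also shows that the best of the first $k$ iterates has error at most $2\Lambda/t_k$.

**3.1 Computational Complexity.** Each remaining variable costs $O(N)$ operations per iteration. Lemmas 2.1 and 2.2 give
$$\log\tilde p_i^{(k)}\le1-\Lambda+\sqrt{2\Lambda t_k}-c_it_k .$$
A variable with $c_i>0$ is therefore gone once $t_k\ge16\Lambda/c_i^2$. With the largest allowed step, it is updated $O(\Lambda^2/c_i^2)$ times, whatever the target accuracy.

## 4 Worst-Case Problems

We now show that the rates of Section 2 cannot be improved. Both theorems hold for every allowed sequence of steps.

**THEOREM 4.1.** *For every $J\ge3$ and $\tau\le1/J$, there is a LASSO problem with $J$ columns of unit norm for which*
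$$E\ge\Big(\frac{\log(J/2)}{72\,D}\Big)^2.$$

**THEOREM 4.2.** *Let $\kappa>1$, let $\gamma$ be as in Theorem 2.2, and let $0<\gamma'<\gamma$. There is a constant $C$ with the following property. Whenever $D\ge C$ and $C\log D\le\chi_0\le D$, there is a problem with $N=J\le C\log D$ and $\chi\le\chi_0$, whose loss is a sum over the samples and has curvature ratio $\kappa$, such that*
$$E\ge\frac1{C\chi_0^2}\Big(\frac{\chi_0}D\Big)^{2/\gamma'}.$$

The experiments in [3] use $\tau=10^{-10}$ and a target accuracy of $10^{-6}$. By Theorem 4.1, iteration (2.2) can miss this target with eleven features. With two million features, guaranteeing it requires $\tau<10^{-83}$. Theorem 4.2 shows that the powers of both $E$ and $\chi$ in (2.5) are sharp.

### 4.1 A LASSO Problem

*Proof of Theorem 4.1.* Let $\delta=\log(J/2)/(3D)\le1/3$ and $\lambda=\delta$. In $\mathbb R^J$, take the columns
$$X_1,X_2=\pm\sqrt{1-2\delta^2}\,e_1+\delta e_2-\delta e_3,\qquad X_j=e_j\quad(j\ge3).$$
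Let $w^*=(\frac13,\frac13,\frac\delta{12},0,\dots,0)$ and $\ell(x)=\frac12|x-y|^2$, where $y=Xw^*+(1+\delta)e_2+\delta e_3$. Then $X^T(y-Xw^*)=\lambda(1,1,1,0,\dots,0)$, so $w^*$ is optimal.

By symmetry, features 1 and 2 evolve identically, and $w_j=0$ for $j\ge4$. Put $h=2\delta(\frac13-w_1)$. Then
$$g_3=h+w_3-\frac\delta{12},\qquad g_1=-\delta(h+g_3),\qquad\Delta\ge\tfrac12(h^2+g_3^2). \tag{4.1}$$

We claim that, as long as $p_1\le1/4$ and $p_3>0$, we have $w_1,w_3\ge0$ and $p_3\le1/(2J)$. At an iterate with these properties, $\delta/6\le h\le\lambda$. Hence $g_3\ge h/2$ and
$$-3\delta g_3\le g_1<0. \tag{4.2}$$
So $p_1=p_2$ increases, while $p_{J+1}$ and $p_3$ decrease. To see that $w_3$ stays non-negative, put $v=\sqrt{p_3}$ and $v'=\sqrt{p_{J+3}}$. Since $g_3-\lambda\le w_3=v^2-v'^2$, the next value of $v-v'$ is
$$(v-v')\Big(1-\frac{\eta\lambda}2\Big)-\frac\eta2(g_3-\lambda)(v+v')\ge(v-v')\Big(1-\frac{\eta\lambda}2-\frac\eta2(v+v')^2\Big)\ge0 .$$
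The variable $p_1$ is a largest one, so it is not removed. Removing $p_{J+1}$ or $p_{J+3}$ preserves the inequalities. This proves the claim.

By (4.2) and Lemma 2.1, the product $p_1p_3^{3\delta}$ does not increase during these steps. If one of them produces $\tilde p_1>1/4$, then
$$\tilde p_3\le\frac1{2J}\Big(\frac2J\Big)^{1/(3\delta)}=\frac\tau{2J}<\tau\tilde p_1,$$
and $p_3$ is removed. Thus every iterate has $p_1\le1/4$ or $p_3=0$. In the first case $h\ge\delta/6$, and in the second $h-g_3\ge\delta/12$. Either way, (4.1) gives $\Delta\ge(\delta/24)^2$. $\square$

### 4.2 A Chain of Vanishing Features

The second construction runs in phases. During phase $j$, features $j$ and $j+1$ are almost absent. The first recovers while the second sinks $\alpha>1$ times as fast, on a logarithmic scale. When feature $j$ returns, the pattern moves one place along the chain, and the residual shrinks by a factor $\beta<1$.

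Geometrically growing delays along a chain of saddle points appear in [5], for a function assembled from splines. Saddle-to-saddle motion for least squares in these variables is described in [16]. Here the chain has to arise from a convex loss, and $\alpha$ and $\beta$ have to match Theorem 2.2.

*Proof of Theorem 4.2.*

*Step 1: the profile.* Let $s=\kappa^{-1/2}$. For $s<\theta<1$ and small $\mu\ge0$, put
$$\alpha=\frac{1+s\theta}{s+\theta},\qquad W=1-s\theta-\mu,\qquad\beta=\frac{\theta-s-\mu}W .$$
Define a bounded function $\varphi$ on the integers by setting, for $l\ge0$,
$$\varphi(-l)=\mu-\theta^l\big[1-s\theta+l(1-\theta^2)\big],\qquad\varphi(1+l)=\mu-\theta^l\big[\theta-s-ls(1-\theta^2)\big].$$
Let $\Pi(i)=W\beta^i+\varphi(i)$. Then $\Pi(0)=\Pi(1)=0$. When $\mu=0$, we have $\beta<\theta$ and
$$\Pi(-l)=W\theta^l\big[(\beta\theta)^{-l}-1-l(1-\beta\theta)\big],\qquad\Pi(1+l)=W\beta\theta^l\big[(\beta/\theta)^l-1+l(\theta/\beta-1)\big].$$
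Both are positive for $l\ge1$, by Bernoulli's inequality.

Positivity persists for small $\mu>0$. Indeed, uniformly in small $\mu$, we have $\varphi(i)\ge\mu$ for large positive $i$, and $W\beta^i$ dominates $\varphi(i)$ for large negative $i$. The finitely many other values are continuous in $\mu$. So, for fixed small $\mu>0$,
$$\Pi(i)\asymp\max\{1,\beta^i\}\qquad(i\ne0,1). \tag{4.3}$$

At $\mu=0$ and $\theta=1$ we have $\alpha=\beta=1$. The derivatives of $\log\alpha$ and $\log\beta$ with respect to $\theta$ there are $-\frac{1-s}{1+s}$ and $\frac{1+s}{1-s}$. Hence $\log\alpha/\log(1/\beta)\to\gamma$ as $\theta\to1$. Fix $\theta$ and then $\mu>0$ so that (4.3) holds and
$$\alpha_1:=\beta^{-\gamma'}<\alpha .$$
From now on, constants, including those in $\asymp$ and $O(\cdot)$, depend only on $\kappa$ and $\gamma'$.

*Step 2: the data.* Let $n$ be large and $0<\delta\le1/n$. Index the samples and features by $0,\dots,n$, so that $N=J=n+1$. Write $p_i$ and $p_i^-$ for the two variables of feature $i$.

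Let $\nu_1=\nu_n=(1-\theta^2)^{-1/2}$ and $\nu_l=1$ otherwise. Define $\mu_0>0$ by $s(s+\theta)(\alpha-1)\mu_0^2=\mu$. Let $B$ be the matrix with rows $B_0=e_0$ and
$$B_i=\mu_0e_0+\sum_{l=1}^n\nu_l\theta^{|i-l|}e_l\qquad(1\le i\le n).$$
Its rows have norm $O(1)$. The Toeplitz matrix $(\theta^{|i-l|})$ has the Poisson kernel as its symbol, so its eigenvalues are at least $(1-\theta)/(1+\theta)$. Hence column 0 of $B^{-1}$ has norm $O(\sqrt n)$, and the other columns have norm $O(1)$. Set
$$X=B^{-1}\mathrm{diag}(\sigma_0,\dots,\sigma_n),\qquad\sigma_0=\sigma/\sqrt n,\quad\sigma_1=\sigma\delta,\quad\sigma_i=\sigma\ \ (i\ge2),$$
where the constant $\sigma\le1$ is small enough to make all column norms at most 1. Note that
$$\sigma_iw_i=B_i\cdot Xw,\qquad\sum_i\sigma_i^{-1}=O(1/\delta). \tag{4.4}$$

Let $\rho_j=\rho_0\beta^j$, where $\rho_0$ is a small constant multiple of $\delta$. Define $w^*>0$ by $\sigma_iw_i^*=W\rho_i/(s(s+\theta))$. Let $\psi(x)$ equal $x^2/2$ for $x\ge0$ and $x^2/(2\kappa)$ for $x<0$; this is the asymmetric squared loss of [14]. Take $\lambda=1$ and
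$$\ell(x)=\sum_{l=0}^n\Big[\psi\big(x_l-(Xw^*)_l\big)-(X^{-T}\mathbf 1)_l\,x_l\Big].$$
Then
$$f(p)=\sum_l\psi\big((X(w-w^*))_l\big)+2\sum_ip_i^-,$$
so $p^*=(w^*,0)$ is the unique minimizer. By (4.4) and Lemma 2.3(ii), $\chi\le C_1/\delta$ for a constant $C_1$.

For $1\le j<n$, let $\zeta^j$ solve $\psi'(\zeta^j)=\alpha B_{j+1}-B_j$ entrywise. We have
$$\alpha-\theta=\frac{1-\theta^2}{s+\theta},\qquad1-\alpha\theta=\frac{s(1-\theta^2)}{s+\theta}.$$
Therefore $\zeta_0^j=(\alpha-1)\mu_0$ and
$$\zeta_l^j=\frac{(1-\theta^2)\nu_l}{s(s+\theta)}\times\begin{cases}-\theta^{j-l}&1\le l\le j,\\ s\,\theta^{l-j-1}&j<l\le n.\end{cases}$$
In the product $B_i\cdot\zeta^j$, the factors $\nu_1^2$ and $\nu_n^2$ supply exactly the two geometric tails of a sum over all integers $l$. Summing these series gives
$$B_i\cdot\zeta^j=\frac{\varphi(i-j)}{s(s+\theta)}\qquad(1\le i\le n).$$

Define $q^j$ by $X(q^j-w^*)=\rho_j\zeta^j$. Then $\sigma_iq_i^j=\rho_j\Pi(i-j)/(s(s+\theta))$ for $i\ge1$, and $\sigma_0q^j_0\asymp\rho_0$. By (4.3) and (4.4),
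$$q_j^j=q_{j+1}^j=0,\qquad\sigma_iq_i^j\asymp\rho_{\min\{i,j\}}\ \ (i\ne j,j+1),\qquad\|q^j-w^*\|_1=O(\beta^j). \tag{4.5}$$
We take $\rho_0/\delta$ so small that $\|w^*\|_1$ and all $\|q^j\|_1$ are at most 1. We regard $q^j$ as a point with $p^-=0$. The gradient $\bar g=\nabla f(q^j)$ has
$$\bar g_j=-\sigma_j\rho_j,\qquad\bar g_{j+1}=\alpha\sigma_{j+1}\rho_j,\qquad\bar g_i=0\quad(i\ne j,j+1), \tag{4.6}$$
and its entries for the variables $p_i^-$ lie in $[1,3]$.

*Step 3: three estimates.* Write $K^j=K(q^j,\cdot)$. For $p\ge0$, put
$$\bar z=A(p-q^j),\qquad\bar r=\nabla\ell(Ap)-\nabla\ell(Aq^j),\qquad\bar Q=\bar r\cdot\bar z+\sum|\bar g_i|p_i,$$
where the sum runs over all $2J$ variables. Then $|\bar r|^2$, $|\bar z|^2/\kappa$ and $\|p^-\|_1$ are each at most $\bar Q$.

**(a)** *If $\|p\|_1\le2\Lambda$, a gradient step gives $K^j(\tilde p)\le K^j(p)-\eta\bar Q/2+2\eta\rho_j\sigma_jp_j$.*

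Indeed, $g\cdot(p-q^j)=\bar Q-2\rho_j\sigma_jp_j$, and
$$\sum(p_i+q_i^j)g_i^2\le6\sum|\bar g_i|p_i+(4\Lambda+1)|\bar r|^2\le10\Lambda\bar Q .$$
Now apply part 2 of Lemma 2.1.

**(b)** *There is a constant $c_0>0$ such that $\bar Q\le c_0\rho_j^2$ implies $K^j(p)=O(\beta^j)$.*

Indeed, (4.4) gives $\sigma_i|p_i-q_i^j|\le|B_i\cdot\bar z|+p_i^-=O(\sqrt{c_0}\,\rho_j)$. For small $c_0$, (4.5) then gives $|p_i-q_i^j|\le q_i^j/2$ whenever $q_i^j>0$. By (2.4), $K^j(p)\le\|p-q^j\|_1=O(\rho_j/\delta)=O(\beta^j)$.

**(c)** *There is a constant $C_2$ such that, if $j\le n-2$, $0<\varepsilon<1/2$ and $\sigma_jp_j\ge\varepsilon\rho_j$, then*
$$K^{j+1}(p)\le C_2\big(K^j(p)+\beta^j\log(1/\varepsilon)\big).$$

To see this, use the identity
$$\mathrm{kl}(Rx,y)=\mathrm{kl}(Rx,x)+R\,\mathrm{kl}(x,y)+(1-R)(y-x).$$
For bounded $R\ge0$, (2.4) bounds the right side by $O(\mathrm{kl}(x,y)+|Rx-x|)$. By (4.5), this applies with $x=q^j_i$ and $Rx=q^{j+1}_i$ for every $i\ne j,j+1$. The terms for $p_{j+1}$ and $p^-$ are the same in $K^j$ and $K^{j+1}$. Finally, $q_j^{j+1}\asymp\rho_j/\sigma_j=O(\beta^j)$, so the term for $p_j$ is at most $p_j+O(\beta^j\log(1/\varepsilon))$, and $p_j\le K^j(p)$.

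*Step 4: the phases.* Suppose that none of $p_0,\dots,p_n$ is ever removed. Then Lemma 2.2 gives $\|p^{(k)}\|_1\le2\Lambda$ for all $k$, and removals can only lower $K^j$.

We will fix a small constant $\varepsilon$ and then take $n$ large. Below, $o(\cdot)$ refers to $n\to\infty$ with $\varepsilon$ fixed, uniformly in $j$, $\delta$ and the steps. Let $k_1=0$, and let $k_{j+1}$ be the first $k>k_j$ with $\sigma_jp_j^{(k)}\ge\varepsilon\rho_j$. The depth of feature $j$ at the start of its phase is
$$h_j=\frac1{\sigma_j}\log\frac{\varepsilon\rho_j}{\sigma_jp_j^{(k_j)}} .$$
Put $C_3=5C_2/\beta$. We prove by induction that $k_j$ is finite and
$$h_j\ge\alpha_1^{j-1}\frac{\log n}{2\sigma\delta}\quad(j\le n),\qquad K^j(p^{(k_j)})\le C_3\varepsilon\rho_jh_j\quad(j<n). \tag{4.7}$$
The first inequality implies $\beta^j=o(\rho_jh_j)$ and $1/\sigma_j=o(h_j)$.

For $j=1$, the first inequality holds because $\rho_1\asymp\sigma_1$ and $p_1^{(0)}=1/(2J)$. Also $q_0^1=O(n^{-1/2})$, and all other $q_i^1$ are $O(1/n)$. So $K^1(p^{(0)})=O(1)$, which gives the second.

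Assume (4.7) for some $j<n$. For finite $k$ with $k_j\le k\le k_{j+1}$, put $Y=\rho_j(t_k-t_{k_j})$. Summing (a) from $k_j$ to $k-1$, and then using Cauchy–Schwarz, gives
$$\sum\eta\bar Q=O(\varepsilon)\,\rho_j(h_j+Y),\qquad\sum\eta|\bar r|=O(\sqrt\varepsilon)(h_j+Y). \tag{4.8}$$
For $i\in\{j,j+1\}$ we have $|g_i-\bar g_i|=O(\sigma_i|\bar r|)$. The terms $\phi_i$ of Lemma 2.1, divided by $\sigma_i$, add up to $O(\rho_j)(h_j+Y)$, and $\rho_j=o(1)$. Hence (4.6) yields
$$\Big|\frac1{\sigma_j}\log\frac{p_j^{(k)}}{p_j^{(k_j)}}-Y\Big|+\Big|\frac1{\sigma}\log\frac{p_{j+1}^{(k)}}{p_{j+1}^{(k_j)}}+\alpha Y\Big|\le\big(O(\sqrt\varepsilon)+o(1)\big)(h_j+Y). \tag{4.9}$$

Since $t_k\to\infty$, this shows that $k_{j+1}$ is finite. One step changes $\log p_j$ by less than 1. So at $k=k_{j+1}$, the quantity compared with $Y$ in the first term of (4.9) equals $(1+o(1))h_j$, and
$$Y=\big(1+O(\sqrt\varepsilon)+o(1)\big)h_j .$$
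At the start of the phase, $p_{j+1}\le K^j(p)\le C_3\varepsilon\rho_jh_j$. The second term of (4.9) therefore gives
$$h_{j+1}\ge\big(\alpha-O(\sqrt\varepsilon)-o(1)\big)h_j-O(\log h_j).$$
For small $\varepsilon$ and large $n$, we conclude that $h_{j+1}\ge\alpha_1h_j$ and $h_j/2\le Y\le3h_j/2$.

It remains to bound $K^{j+1}$ when $j+1<n$. The phase lasts for time $Y/\rho_j$, so by (4.8) one of its iterates has $\bar Q=O(\varepsilon)\rho_j^2$. For small $\varepsilon$, (b) applies at that iterate. Summing (a) from there to the end of the phase,
$$K^j(p^{(k_{j+1})})\le O(\beta^j)+2\varepsilon\rho_jY\le4\varepsilon\rho_jh_j .$$
Now (c) gives $K^{j+1}(p^{(k_{j+1})})\le5C_2\varepsilon\rho_jh_j\le C_3\varepsilon\rho_{j+1}h_{j+1}$. This proves (4.7) for all $n$ above a constant $n_0$.

*Step 5: conclusion.* Choose
$$\delta=C_1/\chi_0,\qquad n=n_0+\Big\lceil\frac{\log(D/\chi_0)}{\log\alpha_1}\Big\rceil .$$
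For a large enough $C$ in the theorem, we have $\delta\le1/n$ and $J\le C\log D$. Moreover $\chi\le\chi_0$ and
$$\rho_n\asymp\chi_0^{-1}(\chi_0/D)^{1/\gamma'}.$$
If $n_0$ is large enough, (4.7) gives $\sigma h_n>D$. At iteration $k_n$ we would then have $p_n/p_{n-1}\le e^{-\sigma h_n}<\tau$, contrary to the assumption of Step 4. So one of $p_0,\dots,p_n$ is removed. Let the first such removal occur at iteration $m$, and let it affect $p_i$.

The optimal weight $w_i^*$ is at least a fixed negative power of $D$, whereas $\tilde p_i^{(m)}<2\Lambda e^{-D}$. Hence $w_i\le w_i^*/2$ at $\tilde p^{(m)}$ and at every $p^{(k)}$ with $k\ge m$. By (4.4), at all these points $\Delta\ge|z|^2/(2\kappa)$ is at least a constant times $\rho_n^2$.

The earlier iterates are no better than $\tilde p^{(m)}$. Gradient steps lower $f$ by Lemma 2.1. Wherever $\Delta\le3/2$, (2.3) gives $|r|\le\sqrt3$, so the partial derivatives with respect to the variables $p^-$ are at least $2-\sqrt3$. Removing those variables therefore also lowers $f$. Thus $E$ is at least a constant times $\rho_n^2$, as claimed. $\square$

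## 5 Extension to Losses with a Lipschitz Hessian

The loss in Section 4.2 changes curvature arbitrarily close to the optimum. If the curvature varies in a Lipschitz manner, the polynomial dependence on $\tau$ returns.

**THEOREM 5.1.** *Suppose that, on the ball $|x|\le2\Lambda$, the Hessian of $\ell$ satisfies $\nabla^2\ell\succeq I/\kappa$ and is $M$-Lipschitz. Then, for an absolute constant $C$,*
$$E\le4J\,\tau^{1/(C(\sqrt\kappa\,\chi+\kappa^2M))}.$$

*Proof.* We may assume $E>0$. The proof of Theorem 2.2 does not use strong convexity before Step 3, and we keep it up to that point. Let $H=\nabla^2\ell(Ap^*)$ and redefine
$$V_k=\tfrac12U_k^TH^{-1}U_k+t_kK_k .$$
Here $I\preceq H^{-1}\preceq\kappa I$. Taylor's formula and $|z|^2\le\kappa\,r\cdot z$ give $|H^{-1}r-z|\le\kappa^2MQ/2$. By (2.8), the estimate (2.11) is replaced by
$$r^TH^{-1}U+K-t\,r\cdot z\le\kappa^2MQ\sqrt V+2J\xi .$$
The recursion of Step 3 now holds with $a=0$ and the extra term $\eta_k\kappa^2MQ_k\sqrt{V_k}$. Its initial value and other additive terms are multiplied by at most $\kappa$. Since $\sum_{k<m}\eta_kQ_k\le2\Lambda$, the maximum $\bar V$ of $V_k$ over $k_0\le k\le m$ satisfies
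$$\bar V\le C\kappa\chi^2\Gamma^2+C\kappa^2M\Lambda\sqrt{\bar V}.$$
Hence $|u_m|\le C(\sqrt\kappa\,\chi+\kappa^2M)\Gamma$, and (2.7) completes the proof. $\square$

This covers logistic regression, the main application in [3], with constants that depend on the size and scaling of the data.

## 6 Conclusions

We have determined the worst-case cost of permanently removing small weights in DGM with bounded steps. It is of order $(\log J/\log(1/\tau))^2$. Good conditioning makes it polynomial in $\tau$ for least squares and for strongly convex losses with a Lipschitz Hessian. For general losses with curvature ratio $\kappa$, good conditioning only raises the power of the logarithm from $2$ to $2\big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\big)^2$. A shrinking threshold avoids the error entirely. The exact logarithmic factors in Theorem 2.2, and the effect of conjugate gradient steps, remain open.
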